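# THE PRICE OF SHOWING REWARDS TO THE GENERATOR IN AGENTIC PURE EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In agentic pure exploration, a generator proposes $N$ candidates per round, a judge executes one, and the judge finally recommends an executed action. The generator is normally shown the resulting rewards. We ask what this disclosure can cost, and answer the question for $d$-dimensional linear rewards on an implicit action space. Suppose each list contains an $\epsilon/2$-optimal action with probability at least $p$, and $\epsilon\lesssim d^{-1/2}$. If rewards are withheld from the generator, the minimax budget for an $\epsilon$-optimal recommendation with error probability $\delta$ is $\widetilde\Theta(d/(p\epsilon^2))$. If they are shown, it is

$$\widetilde\Theta\left(\frac{d\sqrt{\min\{d,\;N+1/\delta\}}}{p\epsilon^2}\right).$$

Previous high-confidence bounds placed the dependence on dimension between $d$ and $d^2$. The answer is $d^{3/2}$, and it already appears with two candidates, where cumulative regret carries no polynomial penalty for adaptivity. The upper bound uses a decoder that debiases all executed actions jointly. The lower bound uses a generator that samples decoy parameters from the judge's posterior and makes its later proposals orthogonal to them.

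## 1 INTRODUCTION

Pure exploration spends a budget of experiments on one final decision. In automated search, the experiments are often proposed by a generative model. Anonymous (2026) formalizes this as fixed-budget agentic pure exploration. A black-box generator offers a short list, a judge executes one member, and the recommendation must be an executed action. The only guarantee on the generator is coverage: every list contains a good action with conditional probability at least $p$.

That model gives the generator the entire history, including the rewards. Feedback may improve its proposals. However, it also lets the generator decide, after seeing the noise, which earlier actions the judge will learn more about. The judge cannot respond by retesting a finalist, because it may execute only what is currently proposed. Neither lower-bound generator of Anonymous (2026) reads a reward, so those bounds do not measure this effect.

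In this paper, we ask: *at equal coverage, how much harder is it to judge a generator that sees the rewards?* We study linear rewards, which describe readouts on a frozen representation. Here the eluder dimension and the logarithmic size of a fine discretization are both $\widetilde\Theta(d)$. The results of Anonymous (2026) therefore give an upper bound of $\widetilde O(d^2/(p\epsilon^2))$ and a lower bound of $\Omega(d\log(1/\delta)/(p\epsilon^2))$. Neither is tight.

**Contributions.**

- We give a polynomial-time decoder for arbitrary adaptively chosen actions $W_1,\dots,W_T$ with linear means $\mu(W_t)$. With probability $1-\delta$, its output $\widehat a_T$ satisfies
$$\sum_t\big(\mu(W_t)-\mu(\widehat a_T)\big)_+^2=\widetilde O\big(d\sqrt{\min\{d,1/\delta\}}\big).$$
With a suitable selector, this yields the budget in the abstract.
- We prove a lower bound that matches this budget, up to logarithmic factors, in dimension, list size, coverage, accuracy and confidence.
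- We compare with generators that see the judge's selections but not the rewards. The comparison shows that disclosure alone costs a factor $\widetilde\Theta(\sqrt{\min\{d,N+1/\delta\}})$.

**Related Work.** The closest technical work is Jin (2026). For linear bandits whose menus depend on the parameter and the history, it establishes minimax regret $\widetilde\Theta(N^{1/4}\sqrt{dT})$ when $2\le N\le d$ and $T\ge d^2$. We use two of its ideas: experts indexed by sequences of repairs, and hidden actions aligned with the Gaussian posterior error.

Its results do not determine our budget. Even at $p=1$, recommending a random round of a low-regret run gives only $\widetilde O(d\sqrt N/(\delta^2\epsilon^2))$. Its lower-bound argument reveals each hidden action after the corresponding block, which is harmless for regret but would give away a recommendation. Our term $\delta^{-1/2}$ has no counterpart in its regret bounds.

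In adaptive linear regression, estimating one prescribed coordinate can cost an extra factor of $d$ in squared error (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). A judge may choose which executed action to trust, so our lower bound must keep all of them in doubt. Our decoder's weights are a form of the online debiasing of Deshpande et al. (2018) and Khamaru et al. (2021). The additional ingredient is a matrix bound on the residuals of all executed actions together. Hegazy et al. (2026) study a different effect of feedback, namely false acceptances when a generator adapts to a proxy verifier.

## 2 PRELIMINARIES

**Notations.** Let $\mathbb B^d$ be the Euclidean unit ball, $\|x\|_V^2=x^\top Vx$, and $\Sigma^+$ the pseudoinverse of $\Sigma$. The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide factors polylogarithmic in $d,N,1/p,1/\alpha,1/\delta$, where $\alpha$ is defined below.

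An instance consists of an action set $\mathcal A\subseteq\mathbb B^d$, a parameter $\theta\in\mathbb B^d$, and a generator. Write

$$\mu(a)=\langle\theta,a\rangle,\qquad \mu^\star=\sup_{a\in\mathcal A}\mu(a),\qquad G_\epsilon=\{a\in\mathcal A:\mu(a)\ge\mu^\star-\epsilon\}.$$

In round $t=1,\dots,T$:

- The generator proposes $A_t=(a_{t,1},\dots,a_{t,N})\in\mathcal A^N$, with repetitions allowed.
- The judge executes some $W_t\in A_t$ and observes $R_t$.

The history $\mathcal H_t$ contains the lists, selections and rewards through round $t$. The judge outputs $\widehat a_T\in\{W_1,\dots,W_T\}$. The action space is implicit: the judge sees the proposed vectors but is not given $\mathcal A$. There are no offline data.

**Assumption 2.1 (Linear realizability).** *$R_t=\mu(W_t)+\xi_t$. The noises are independent, mean-zero and 1-sub-Gaussian, and are independent of both players' internal randomness.*

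**Assumption 2.2 (Coverage).** *For some $r\in[0,\epsilon)$ and $p\in(0,1]$, every round satisfies $\mathbb P(A_t\cap G_r\ne\emptyset\mid\mathcal H_{t-1})\ge p$.*

We take $\epsilon,\delta\in(0,1)$ and put $\alpha=\epsilon-r$. This is the general tolerance split of Anonymous (2026, Appendix B.2), whose main text takes $r=\alpha=\epsilon/2$.

A generator may use $\theta$, the history, and private randomness and memory. It is **blind** if it receives the earlier lists and selections but no rewards. Let $T_{\rm shown}(\delta)$ be the smallest budget at which some judge achieves $\mathbb P(\widehat a_T\in G_\epsilon)\ge1-\delta$ on every instance. Define $T_{\rm blind}(\delta)$ in the same way for blind generators.

## 3 A JUDGE FOR GENERATORS THAT SEE THE REWARDS

The selector executes many good actions without identifying them. The decoder then finds an action that few executed actions beat by a substantial margin. Throughout, $L=\log(8NT/\delta)$.

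### 3.1 Proposed Algorithm

**Action selection.** Set

$$n=\min\{N,d\},\quad \gamma=\frac{\alpha}{10},\quad \sigma^2=\frac{\gamma^2}{\sqrt n},\quad \eta=\frac{\gamma}{102n},\quad Q=\left\lfloor\frac{4dL^2}{\sqrt n}\right\rfloor,$$

and let $U_t=I+\sum_{s\le t}W_sW_s^\top$. Round $t$ is *wide* if $\max_{a\in A_t}\|a\|_{U_{t-1}^{-1}}>\sigma$, and *narrow* otherwise. In a wide round, the judge executes a maximizer.

Following Jin (2026), an expert $j$ is a sequence of at most $Q$ triples $(t,i,\pm)$ with $t\le T$ and $i\le N$. It holds an estimate $\vartheta_j$, initially zero, and a weight $\omega_j$, initially one. At the start of a narrow round $t$, it applies in order the repairs scheduled for that round:

$$\vartheta_j\leftarrow\vartheta_j\pm(\gamma/\sigma^2)U_{t-1}^{-1}a_{t,i}.\tag{1}$$

After every round, it makes the least-squares update

$$\vartheta_j\leftarrow\vartheta_j+U_t^{-1}W_t\big(R_t-\langle\vartheta_j,W_t\rangle\big).\tag{2}$$

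In a narrow round, we combine the experts by the fixed-point method of Blum & Mansour (2007). Let $\phi_j(i)$ be the index of expert $j$'s predicted best candidate if its predicted advantage over candidate $i$ exceeds $3\gamma$. Otherwise let $\phi_j(i)=i$. Let $\pi$ be a stationary distribution of the chain that applies $\phi_j$ with probability proportional to $\omega_j$. Define

$$o_j=\pi\{i:\phi_j(i)\ne i\},\qquad v_j=\sum_i\pi_i\,(a_{t,\phi_j(i)}-a_{t,i}).$$

By Kiefer & Wolfowitz (1960), there is a distribution $\rho$ on $A_t$ whose second-moment matrix $\Sigma_\rho$ has range $\operatorname{span}A_t$ and satisfies $\|a\|_{\Sigma_\rho^+}^2\le n$ on $A_t$. The judge draws $W_t$ from $(\pi+\rho)/2$. With $\Sigma$ the second-moment matrix of this mixture, it updates

$$\widehat g_j=v_j^\top\Sigma^+W_tR_t,\qquad \omega_j\leftarrow\omega_j\exp\{\eta(\widehat g_j-\gamma o_j/3)\}.\tag{3}$$

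**Debiasing the executed actions.** Set

$$\lambda=\sqrt{\min\{d,1/\delta\}},\qquad V_t=\lambda I+\sum_{s\le t}W_sW_s^\top,\qquad \widehat\theta=V_T^{-1}\sum_{t\le T}W_tR_t.$$

We express each executed action as a combination of later actions plus a residual. Starting from $z_{t,t}=W_t$, define for $s>t$

$$w_{t,s}=\lambda W_s^\top V_s^{-1}z_{t,s-1},\qquad z_{t,s}=z_{t,s-1}-w_{t,s}W_s.\tag{4}$$

Each weight $w_{t,s}$ is determined before $R_s$. Only the residual $z_t=z_{t,T}$ is evaluated with the possibly biased ridge estimate. With $B=8dL$, put

$$\widehat\mu_t=\sum_{s>t}w_{t,s}R_s+\langle\widehat\theta,z_t\rangle,\qquad b_t=\sqrt{2\lambda L}\,\|W_t\|_{V_t^{-1}},\qquad c_t=\sqrt B\,\|z_t\|_{V_T^{-1}}.$$

**Terminal recommendation.** If $1/\delta\ge d$, recommend an action $W_t$ maximizing $\widehat\mu_t-b_t-c_t$. Otherwise find $u$ with

$$\sum_t(\widehat\mu_t-b_t-u)_+^2=2B\lambda,\tag{5}$$

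and recommend $W_t$ with probability proportional to its summand.

> **Algorithm 1: Judge with joint debiasing**
>
> **Input.** $d,N,T,\alpha,\delta$.
>
> **For** $t=1,\dots,T$, receive $A_t$.
>
> 1. If the round is wide, execute a widest candidate.
> 2. Otherwise apply (1), execute a draw from $(\pi+\rho)/2$, and apply (3).
> 3. Update every expert by (2).
>
> **Output.** Compute (4) and apply the terminal rule.

### 3.2 Main Result

**Theorem 3.1 (Fixed-Budget Guarantee).** *Under Assumptions 2.1 and 2.2, Algorithm 1 with confidence parameter $\delta/3$ returns an action in $G_\epsilon$ with probability at least $1-\delta$ whenever*

$$T\ge \frac{C\,d\sqrt{\min\{d,N+1/\delta\}}}{p\alpha^2}\,\log^3\frac{8NT}{\delta}.$$

The algorithm does not use $p$. Its dependence on confidence comes from the next result, which requires no coverage.

**Theorem 3.2 (Decoding an Adaptive Sequence).** *Under Assumption 2.1, for any generator and any selector, the terminal rule satisfies, with probability at least $1-\delta$,*

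$$\sum_{t=1}^T\big(\mu(W_t)-\mu(\widehat a_T)\big)_+^2\le100\,d\sqrt{\min\{d,1/\delta\}}\;L^2.\tag{6}$$

The decoder runs in polynomial time, whereas the selector enumerates exponentially many experts. For constant $N$, uniform selection already executes a good action with probability at least $p/N$ per round. It then gives the same budget in polynomial time. Both theorems are proved in Appendix A.

## 4 LOWER BOUND

### 4.1 The Budget Is Optimal

**Theorem 4.1.** *Let $d$ exceed a universal constant. Suppose $N\ge2$, $p\in(0,1]$, $\delta\le1/10$, $\alpha\le1/(20\sqrt d)$ and $\alpha\le r\le1/4$. Then*

$$T_{\rm shown}(\delta)\ge\frac{c\,d\sqrt{\min\{d,N+1/\delta\}}}{p\alpha^2\log^{16}d}.$$

*The bound also holds if the judge may recommend any proposed action. If $r\ge3\alpha\sqrt d$, it holds for a fixed action set known to the judge.*

To see the main idea, take $d\approx m^2$ and ignore logarithms. An epoch offers $m^2$ nearly orthonormal actions, each about $1/\alpha^2$ times. In one secret epoch, the basis is rotated so that $\theta$ lowers the means of $m$ actions. Later observations would expose these actions, so the generator makes all later proposals orthogonal to their sum.

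That restriction would itself reveal the secret. After every epoch, the generator therefore samples about $m$ decoy sets from the judge's posterior and avoids their sums too. Sampling convincing decoys requires the rewards. Every action belongs to a decoy, so none can be cleared. An epoch uses $m^2$ actions but consumes only about $m$ dimensions, leaving room for $m$ epochs and $m^3/\alpha^2$ rounds. Appendix C gives the proof.

### 4.2 Withholding Rewards Removes the Extra Factor

**Theorem 4.2 (Price of Disclosure).** *Under the parameter conditions of Theorem 4.1,*

$$T_{\rm blind}(\delta)=\widetilde\Theta\left(\frac d{p\alpha^2}\right),\qquad T_{\rm shown}(\delta)=\widetilde\Theta\left(\frac{d\sqrt{\min\{d,N+1/\delta\}}}{p\alpha^2}\right).$$

The second equality combines Theorems 3.1 and 4.1. The first is a benchmark obtained by standard arguments in Appendices B and C.2.

For $N=2$, write $x=pT\alpha^2/d$. Up to logarithmic factors, the optimal error is $x^{-2}$ throughout $1\ll x\ll\sqrt d$. In this range, each additional digit of confidence multiplies the required budget.

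**Scope.** Our hard generators depend on $\theta$. The coverage model permits this, although the lower-bound generators of Anonymous (2026) do not need it. Blind generators may also depend on $\theta$, so the comparison isolates access to rewards. At $r=\epsilon/2$, our lower bound uses the implicit action space. We do not determine the rate at that split when the judge knows $\mathcal A$. We have not optimized the logarithmic factors.

## A PROOF OF THE MAIN RESULT

We use three standard facts.

First, let $h_t=\|W_t\|_{V_t^{-1}}^2$. Since $\det V_t/\det V_{t-1}=(1-h_t)^{-1}=1+\|W_t\|_{V_{t-1}^{-1}}^2$,

$$\sum_t h_t\le\sum_t\log\big(1+\|W_t\|_{V_{t-1}^{-1}}^2\big)=\log\frac{\det V_T}{\det V_0}\le dL.\tag{7}$$

The same holds for $U_t$. In particular, for any threshold $\sigma\le1$ there are at most $2dL/\sigma^2$ wide rounds.

Second, for adapted indicators $X_t$ with conditional means $p_t$, the process $\exp\sum_{s\le t}(p_s/2-X_s)$ is a supermartingale. Thus, with probability at least $1-e^{-L}$,

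$$\sum_tX_t\ge\tfrac12\sum_tp_t-L.\tag{8}$$

Third, Abbasi-Yadkori et al. (2011, Theorem 2) gives, with probability at least $1-\delta/4$,

$$\|\widehat\theta-\theta\|_{V_T}\le\sqrt{\log\frac{\det V_T}{\det V_0}+2\log\frac4\delta}+\sqrt\lambda\le\sqrt B.\tag{9}$$

### A.1 Geometry of the Residuals

**Lemma A.1 (Joint residual bound).** *On every sample path,*

$$\sum_{s>t}w_{t,s}^2\le\lambda h_t\quad\text{for every }t,\qquad\text{and}\qquad \sum_tz_tz_t^\top\preceq V_T/\lambda.$$

*Proof.* We have $h_s\le1/\lambda$ and $V_s\succeq V_{s-1}$. Expanding (4) gives

$$\|z_{t,s}\|_{V_s^{-1}}^2=\|z_{t,s-1}\|_{V_s^{-1}}^2-\frac{2w_{t,s}^2}{\lambda}+h_sw_{t,s}^2\le\|z_{t,s-1}\|_{V_{s-1}^{-1}}^2-\frac{w_{t,s}^2}{\lambda}.$$

Telescoping proves the first claim.

For the second, let $F_s=I-\lambda W_sW_s^\top V_s^{-1}$ and $Z_s=\sum_{t\le s}z_{t,s}z_{t,s}^\top$. Then $Z_0=0$ and $Z_s=F_sZ_{s-1}F_s^\top+W_sW_s^\top$. Also,

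$$F_sV_sF_s^\top=V_s-(2\lambda-\lambda^2h_s)W_sW_s^\top\preceq V_s-\lambda W_sW_s^\top.$$

Hence $Z_{s-1}\preceq V_{s-1}/\lambda\preceq V_s/\lambda$ implies $Z_s\preceq V_s/\lambda$. □

### A.2 Proof of Theorem 3.2

Write $\mu_t=\mu(W_t)$ and $\beta_t=\langle\widehat\theta-\theta,z_t\rangle$. Since $W_t=\sum_{s>t}w_{t,s}W_s+z_t$,

$$\widehat\mu_t-\mu_t=\sum_{s>t}w_{t,s}\xi_s+\beta_t.$$

The weights are predictable. Their squared sum is at most $\lambda h_t$, which is known at time $t$. The noise sum therefore exceeds $b_t$ in absolute value with probability at most $2e^{-L}$.

With probability at least $1-\delta/2$, all $T$ noise bounds and (9) hold. On this event, Lemma A.1 and (7) give

$$\sum_tb_t^2\le2\lambda dL^2,\qquad \sum_t\beta_t^2\le\frac B\lambda,\qquad |\beta_t|\le c_t,\qquad \sum_tc_t^2\le\frac{Bd}\lambda.$$

If $1/\delta\ge d$, then $\lambda^2=d$ and the decoder maximizes a valid lower confidence bound. Thus $\mu_t-\mu(\widehat a_T)\le2(b_t+c_t)$. The left side of (6) is at most $8(2\lambda dL^2+B\lambda)\le80\lambda dL^2$.

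Otherwise $\lambda^2=1/\delta$. An index with $\mu_t<u$ contributes at most $\beta_t^2$ to (5). The probability of choosing such an index is at most $(B/\lambda)/(2B\lambda)=\delta/2$. If the chosen action has mean at least $u$, then for every $t$,

$$(\mu_t-\mu(\widehat a_T))_+\le(\widehat\mu_t-b_t-u)_++2b_t+|\beta_t|.$$

The sum of squares is at most $3(2B\lambda+8\lambda dL^2+B/\lambda)\le96\lambda dL^2$. □

### A.3 Executing Good Candidates

**Lemma A.2.** *With probability at least $1-\delta$, in all but $Cd\sqrt nL^3/\alpha^2$ rounds, the selector puts probability at least $1/4$ on candidates within $\alpha/2$ of the best mean in $A_t$.*

*Proof.* **An accurate expert exists.** This step follows Jin (2026). Consider an oracle that performs (2) and, in each narrow round, repeats the following operation. While some candidate has $|\langle\vartheta-\theta,a\rangle|>\gamma$, it applies (1) to that candidate with the sign opposing the error. Each repair reduces the potential $\|\vartheta-\theta\|_{U_{t-1}}^2$ by at least $2\gamma^2/\sigma^2-\gamma^2/\sigma^2=\sqrt n$.

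Let $x_t=\langle\vartheta-\theta,W_t\rangle$ just before (2), and let $\bar h_t=\|W_t\|_{U_t^{-1}}^2\le1$. Applying (2) and replacing $U_{t-1}$ by $U_t$ changes the potential by

$$2(1-\bar h_t)x_t\xi_t-(1-\bar h_t)x_t^2+\bar h_t\xi_t^2.$$

The process $\exp\sum_{s\le t}[(1-\bar h_s)x_s\xi_s-(1-\bar h_s)^2x_s^2/2]$ is a supermartingale. So the first two terms sum to at most $2L$ with probability at least $1-e^{-L}$. Also, $\max_t\xi_t^2\le2L$ with probability at least $1-\delta/4$.

The potential starts at most one and stays nonnegative. By (7), the oracle makes at most $(1+2L+2dL^2)/\sqrt n\le4dL^2/\sqrt n$ repairs. It therefore coincides with one of the experts, whose number is at most $(2NT+1)^Q\le e^{QL}$.

**An accurate expert rarely changes the selection.** Condition on the history and list in a narrow round. Put $g_j=\langle\theta,v_j\rangle$, so $|g_j|\le2$. Stationarity gives $\sum_j\omega_jg_j=0$.

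Since $\|a\|_{\Sigma^+}^2\le2n$ on the list, the multiplier $k_j=v_j^\top\Sigma^+W_t$ satisfies

$$|k_j|\le4n,\qquad \mathbb Ek_j^2\le8no_j,\qquad \mathbb E[k_j\mu(W_t)]=g_j.$$

Integrate the noise and use $e^y\le1+y+y^2$ for $|y|\le1$. As $\eta|k_j|\le1/2$, this gives

$$\mathbb E e^{\pm\eta\widehat g_j}\le1\pm\eta g_j+\kappa_j,\qquad \kappa_j=17\eta^2no_j=\eta\gamma o_j/6.\tag{10}$$

Because $1+\eta g_j\ge1/2$, we have $(1+\eta g_j+\kappa_j)e^{-2\kappa_j}\le1+\eta g_j$. The total weight is therefore a supermartingale. With probability at least $1-e^{-L}$, every expert satisfies

$$\sum(\eta\widehat g_j-2\kappa_j)\le(Q+1)L,$$

where sums run over narrow rounds. The negative sign in (10) and a union bound give, with the same probability,

$$\sum(\eta g_j-\kappa_j-\eta\widehat g_j)\le(Q+1)L\quad\text{for every }j.$$

For the expert that coincides with the oracle, every change gains at least $\gamma$, so $g_j\ge\gamma o_j$. Adding the two inequalities yields

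$$\sum o_j\le\frac{4(Q+1)L}{\eta\gamma}\le\frac{Cd\sqrt nL^3}{\alpha^2}.$$

A candidate that this expert leaves unchanged is within $5\gamma=\alpha/2$ of the best candidate. Thus every narrow round with $o_j\le1/2$ has the required property. The remaining rounds number at most $2\sum o_j+2dL/\sigma^2$. The total failure probability is at most $3e^{-L}+\delta/4\le\delta$. □

### A.4 Proof of Theorem 3.1

Apply the preceding results with $\delta/3$, redefining $L$ accordingly. Let $X$ be the bound on exceptional rounds in Lemma A.2.

By (8), at least $pT/2-L$ lists meet $G_r$. In each such round that is not exceptional, $W_t\in G_{r+\alpha/2}$ has conditional probability at least $1/4$. A second application of (8) shows that the number of executions in $G_{r+\alpha/2}$ is at least

$$(pT/2-L-X)/8-L\ge pT/32.$$

If $\widehat a_T\notin G_\epsilon$, each contributes at least $\alpha^2/4$ to (6). This contradicts the assumed budget when $C$ is large enough. The failure probabilities sum to at most $2\delta/3+2e^{-L}\le\delta$. □

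## B THE GUARANTEE FOR BLIND GENERATORS

**Proposition B.1.** *Against blind generators, $T\ge CdL^2\log(4/\alpha)/(p\alpha^2)$ suffices.*

*Proof.* We keep the design independent of the noise, as in Auer (2002). Start from the interval $[l,h]=[-1,1]$ and run $\lceil\log_2(4/\alpha)\rceil$ stages of equal length. Each stage computes $U$ and a ridge estimate $\widehat\theta$, with regularizer one, from its own observations only.

Let $u=(l+h)/2$. If a candidate satisfies

$$\langle\widehat\theta,a\rangle-3\sqrt L\,\|a\|_{U^{-1}}\ge u,$$

execute it, store it, set $l=u$, and play arbitrarily for the rest of the stage. Until then, execute a candidate maximizing $\|a\|_{U^{-1}}$. If the test never succeeds, set $h=u$. Finally, recommend the last stored action, or $W_1$ if there is none.

Condition on the state at the start of a stage, and consider the continuation that ignores the test. By blindness, its lists and selections are independent of this stage's noise. For each listed action, the fixed-design bound

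$$|\langle\widehat\theta-\theta,a\rangle|\le(\sqrt{2L}+1)\|a\|_{U^{-1}}\le3\sqrt L\,\|a\|_{U^{-1}}$$

fails with probability at most $2e^{-L}$. The actual stage agrees with this continuation through its first successful test. Hence all bounds used are valid with probability at least $1-\delta/4$, and the recommendation has mean at least $l$.

Apply (7) with $\sigma=\alpha/(12\sqrt L)$, and apply (8) in each stage. With probability at least $1-\delta/8$, every unsuccessful stage contains a list that meets $G_r$ and has all widths at most $\sigma$. Such a stage has $u>\mu^\star-r-\alpha/2$. Thus $h\ge\mu^\star-r-\alpha/2$ throughout. At the end $h-l\le\alpha/2$, so $l\ge\mu^\star-\epsilon$. □

## C PROOFS OF THE LOWER BOUNDS

Auxiliary notation in this appendix is independent of Section 3. The noise is standard Gaussian, and

$$H=2\alpha,\qquad q=\lceil\log^2d\rceil.$$

Call a probability *negligible* if it is at most $C\exp(-cq)$. A union of polynomially many events in $d$, each of negligible probability, still has negligible probability. We use standard Gaussian, chi-square and binomial tail bounds, and take $d$ sufficiently large. Since $H^2\le1/d$, every repetition count $\nu$ below is at least one.

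### C.1 Two Reductions

A *hard process* at level $v\in\{-\alpha/2,3\alpha/2\}$ draws $\theta\in\mathbb R^{d-1}$ and interacts with a judge for $T_0$ rounds. Its lists lie in $\mathbb B^{d-1}$ and have at most $N$ entries. Each proposal has a hidden label, high or low. A run is *regular* if:

- $\|\theta\|\le2\alpha\sqrt d$, and every list has a high proposal;
- every high proposal has mean within $\alpha/4$ of $v+\alpha/2$;
- every low proposal has mean within $\alpha/4$ of $v-3\alpha/2$.

We require that, for every judge recommending a proposal, the probability of a regular run with a low recommendation exceeds $2\delta$.

**Lemma C.1 (Imposing coverage).** *Given a hard process, every judge with $T\le T_0/(2p)$ has error greater than $\delta$ on some instance. If $r\ge3\alpha\sqrt d$, the action set can be fixed and known. If the process ignores rewards, the generator is blind.*

*Proof.* Condition on $\|\theta\|\le2\alpha\sqrt d$, which cannot decrease the required probability. Append a last coordinate equal to $1/2$ to $\theta$. Along this axis, introduce a *top* action with mean $r+v$ and a *dummy* with mean $-1/2$.

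Let $\mathcal A=\{a\in\mathbb B^d:\mu(a)\le r+v\}$. If $r\ge3\alpha\sqrt d$, use instead $\mathbb B^{d-1}\times\{0\}$ together with the top and dummy actions. In both cases $\mu^\star=r+v$. On a regular run, all proposals belong to $\mathcal A$, high proposals belong to $G_r$, and low proposals lie outside $G_\epsilon$. The dummy also lies outside $G_\epsilon$.

Make each round active independently with probability $p$. Inactive rounds offer only dummies. Active rounds offer the process's next list, padded by repetition. If that list misses $G_r$ or leaves $\mathcal A$, or if the process has ended, offer the top action in this and all later active rounds. Coverage then holds after every history.

By Markov's inequality, at most $T_0$ rounds are active with probability at least $1/2$. Given such an activity pattern, the judge induces a judge for the hard process that ignores any remaining rounds. The two interactions agree on regular runs, and recommending a dummy is always an error. The average error over $\theta$ therefore exceeds $\delta$. □

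The main constructions maintain a *live subspace* containing all future proposals, and $P$ denotes the orthogonal projection onto it. To *retire* a vector means to intersect the live subspace with that vector's orthogonal complement.

**Lemma C.2 (Prescribing coordinates).** *Let $g$ be a centered isotropic Gaussian vector in a space of dimension $n+1$, and let $\zeta\in\mathbb R^n$ be drawn independently. One can draw a uniformly distributed orthonormal basis $u_0,\dots,u_n$, independent of the variables used to draw $\zeta$, such that $\langle g,u_i\rangle=\zeta_i$ for all $i\ge1$ whenever $\|g\|\ge\|\zeta\|$.*

*Proof.* If $\|g\|\ge\|\zeta\|$, let $x=(\sqrt{\|g\|^2-\|\zeta\|^2},\zeta)/\|g\|$. Otherwise let $x$ be a fixed unit vector. Choose uniformly a linear isometry taking $x$ to $g/\|g\|$, and apply it to the standard basis. Given $\|g\|$ and the variables defining $\zeta$, the direction of $g$ is uniform. Hence the isometry is uniform too. □

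We apply this lemma to $g=P\theta$ and then retire $u_0$. For the analysis, we *overwrite* the parameter by $\sum_{i\ge1}\zeta_iu_i$. If $\|g\|\ge\|\zeta\|$, this changes no future mean. The overwritten and actual processes thus agree until this norm condition first fails. It suffices to analyze the overwritten process and show that such a failure has negligible probability.

### C.2 The Blind Lower Bound

Take $v=-\alpha/2$ and form $\lfloor(d-1)/2\rfloor$ disjoint pairs of coordinate vectors. Independently in each pair, label a uniformly random member low and give it mean $-H$. All other coordinates of $\theta$ are zero. Offer each pair $\nu=\lfloor1/(H^2q^2)\rfloor$ times, and grant the judge rewards for both members.

The log-likelihood ratio for a pair has law $\mathcal N(\pm\nu H^2,2\nu H^2)$. Except with negligible probability, all these ratios lie in $[-1,1]$. Every proposal is then low with posterior probability greater than $1/4$. All runs are regular, so this is a hard process with

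$$T_0\ge \frac{cd}{\alpha^2q^2}.\tag{11}$$

### C.3 The Cost of Confidence with Two Candidates

**Proposition C.3.** *Let $m\ge q^6$ be even, with $4m^2\le d-1$ and $m^2\le1/\delta$. There is a hard process with two-candidate lists and $T_0\ge cdm/(\alpha^2q^3)$.*

*Proof.* Take $v=-\alpha/2$ and set

$$k=mq,\qquad E=\left\lfloor\frac m{2q}\right\rfloor,\qquad \nu=\left\lfloor\frac1{H^2kq^2}\right\rfloor,\qquad s=k\nu H^2\le q^{-2},\qquad \tau^2=\frac{2H^2}m.$$

We run independent copies of one construction, consecutively, on $\lfloor(d-1)/(4m^2)\rfloor$ coordinate blocks of dimension $4m^2$. Unused coordinates of the parameter are zero. Consider one block, which is initially all live.

**An ordinary epoch.** There are $E$ epochs, each with three steps.

1. Draw a uniform orthonormal basis $u_0,\dots,u_n$ of the live subspace, and retire $u_0$. Arrange the indices $1,\dots,m^2$ in $m$ rows of length $m$, and split each row into pairs. A *transversal* $S$ contains one index from each row. Put $\theta_S=-H\sum_{i\in S}u_i$.

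2. Make $k$ passes. In a pass with current projection $P$, offer $(Pu_i,Pu_{i'})$ exactly $\nu$ times for each pair $\{i,i'\}$. The generator, which knows $\theta$, simulates further rewards to complete a table of $\nu$ independent rewards for every $Pu_i$, $1\le i\le n$. Let $Y_i$ be their sum, and put
$$z=\nu^{-1/2}\sum_{i=1}^nY_iu_i,\qquad y=Pz.$$
Retire $y$. Given $\theta$ and the past, $y\sim\mathcal N(\sqrt\nu P\theta,P)$. The table's likelihood ratio against parameter zero is
$$\exp\big(\sqrt\nu\langle\theta,y\rangle-\nu\|P\theta\|^2/2\big).\tag{12}$$

3. Let $\Lambda_S$ be the product of (12) over this epoch's passes, evaluated at $\theta_S$. Draw transversals $S_1,\dots,S_k$ independently with probabilities proportional to $\Lambda_S$. Retire $\theta_{S_1},\dots,\theta_{S_k}$.

At most $E(1+2k)\le2m^2$ vectors are retired, so the live dimension is always at least $2m^2$. A block lasts $Ek\nu m^2/2$ rounds, which gives the stated $T_0$.

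**The secret epoch.** Draw $\theta\sim\mathcal N(0,\tau^2I)$, a uniform epoch $e^\star$, and a uniform transversal $S^\star$, independently. Only epoch $e^\star$ is modified. In step 1, use Lemma C.2 with $\zeta_i=-H\mathbf 1\{i\in S^\star\}$. In step 3, replace a uniformly chosen $S_l$ by $S^\star$ before retiring. The low proposals are the vectors $Pu_i$ with $i\in S^\star$ in this epoch. All others are high.

To justify the use of Lemma C.2, let the *record* consist of the bases, tables and sampled transversals. Given $e^\star$ and the record after $j$ passes preceding the secret epoch,

$$P\theta\sim\mathcal N(0,\tau_j^2P),\qquad \tau_j^2=(\tau^{-2}+j\nu)^{-1}.\tag{13}$$

Indeed, each pass produces an isotropic Gaussian posterior whose mean is parallel to $y$, and retiring $y$ removes that mean. The other retirements use only the record and independent randomness.

Since $Ek\nu\tau^2\le1$, we have $\tau_j^2\ge H^2/m$. Except with negligible probability, $\|P\theta\|^2\ge H^2m=\|\zeta\|^2$ when the secret epoch begins. From now on, we analyze the process in which the parameter is overwritten by $\theta_{S^\star}$ at that time.

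**Regularity.** Every list consists of two indices from one row, so at least one is high. The norm bound on the original parameter, over all blocks, fails with negligible probability.

Before the secret epoch, (13) shows that each proposal's mean is conditionally centered Gaussian with variance at most $8\alpha^2/m$. There are only polynomially many distinct proposals in $d$. Hence these means all lie in $[-\alpha/4,\alpha/4]$, except with negligible probability. After the secret epoch, all means are zero because $\theta_{S^\star}$ has been retired.

In pass $j$ of the secret epoch,

$$\langle\theta_{S^\star},Pu_i\rangle=-H\mathbf 1\{i\in S^\star\}-\sum_{l<j}\frac{\langle\theta_{S^\star},y_l\rangle\langle y_l,u_i\rangle}{\|y_l\|^2}.$$

The conditional mean of $y_l$ has squared norm at most $\nu H^2m\le1$. Thus, except with negligible probability, all $i,l$ satisfy

$$\|y_l\|^2\ge m^2,\qquad |\langle y_l,u_i\rangle|\le\sqrt q,\qquad |\langle\theta_{S^\star},y_l\rangle|\le H\sqrt{qm}.$$

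The correction is then at most $Hq^2/\sqrt m\le H/q\le\alpha/4$ in absolute value. So irregular runs have negligible probability.

**The posterior.** Actual and simulated table entries have the same law. We may therefore generate each table first and feed its entries to the judge. The joint law of the record and the labels then does not depend on the judge. Grant the judge the entire record at the end.

Let $\mathbb P_0$ be the law of the record when $\theta=0$ and all epochs are ordinary. Let $\Pi_e$ be the likelihood ratio of the record before epoch $e$, under the Gaussian prior and ordinary epochs, against $\mathbb P_0$. Using the weights $\Lambda_S$ of epoch $e$, define

$$Z_e=m^{-m}\sum_S\Lambda_S,\qquad Z_{e,i}=m^{-m}\sum_{S\ni i}\Lambda_S,\qquad J_{e,i}=\#\{l:i\in S_l\}.$$

Step 3 ordinarily draws $S$ with probability $m^{-m}\Lambda_S/Z_e$. After the secret epoch, the record evolves exactly as under $\mathbb P_0$. Consequently, the joint density of the record and the event $\{e^\star=e,S^\star=S\}$, relative to $\mathbb P_0$, is

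$$\frac{\Pi_e}{E}\,m^{-m}\Lambda_S\cdot\frac1k\sum_l\frac{\mathbf 1\{S_l=S\}}{m^{-m}\Lambda_S/Z_e}=\frac{\Pi_eZ_e}{E}\cdot\frac{\#\{l:S_l=S\}}k.$$

It follows that

$$\mathbb P(e^\star=e,\ i\in S^\star\mid\text{record})=\frac{\Pi_eZ_e}{\sum_{e'}\Pi_{e'}Z_{e'}}\cdot\frac{J_{e,i}}k.\tag{14}$$

**Moment bounds.** We claim that, for $b\in\{-q,q\}$,

$$\mathbb E_0\Pi_e^b\le C,\qquad \mathbb E_0Z_e^b\le C,\qquad \mathbb E_0(mZ_{e,i})^b\le C.\tag{15}$$

By (13), a pass with live dimension $D\le4m^2$ contributes to $\Pi_e$ the factor

$$(1+a)^{-D/2}\exp\left(\frac{a\|y\|^2}{2(1+a)}\right),\qquad a=\nu\tau_j^2\le\frac2{q^2km}.$$

Under $\mathbb P_0$, conditionally on the past, $\|y\|^2\sim\chi_D^2$. The factor's conditional $b$-th moment is therefore

$$\big[(1+a)^{b-1}(1-(b-1)a)\big]^{-D/2}\le\exp(Cq^2a^2D).$$

Over at most $Ek$ passes, these exponents sum to at most $CE/(q^2k)\le C$. This proves the first bound.

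For the other two, condition on the record through step 1 of epoch $e$. Under $\mathbb P_0$, the vectors $z_1,\dots,z_k$ from its passes are independent standard Gaussians in $\operatorname{span}(u_1,\dots,u_n)$. The projection $P_j$ in pass $j$ depends only on $y_1,\dots,y_{j-1}$. Given all the $y_j$, the vectors $z_j-y_j$ are thus independent centered Gaussians with covariances $I-P_j$ on this span. Integrating them out gives

$$\Lambda_S=\mathbb E_0\Big[\exp\Big(\sqrt\nu\sum_j\langle\theta_S,z_j\rangle-\frac{k\nu}{2}\|\theta_S\|^2\Big)\,\Big|\,y_1,\dots,y_k\Big]=\mathbb E_0\Big[\prod_{i\in S}X_i\,\Big|\,y_1,\dots,y_k\Big].$$

Here $X_i=\exp(\sqrt s\,g_i-s/2)$, and the variables $g_i=-k^{-1/2}\sum_j\langle z_j,u_i\rangle$ are independent standard normals.

Hence $Z_e$ is a conditional expectation of the product of the $m$ row averages of the $X_i$. The same holds for $mZ_{e,i}$, with the average of the row containing $i$ replaced by $X_i$. By Jensen's inequality, it suffices to bound the $b$-th moments of these products.

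We have $\mathbb E X_i^h=\exp(h(h-1)s/2)\le C$ for $|h|\le3q$. A row average $\bar X$ has mean one and satisfies $\mathbb E(\bar X-1)^4\le Cs^2/m^2$. By convexity, it also satisfies $\mathbb E\bar X^{2b-4}\le C$. Taylor's theorem gives

$$\bar X^b\le1+b(\bar X-1)+q^2(\bar X-1)^2(1+\bar X^{b-2}).$$

Cauchy–Schwarz now yields $\mathbb E\bar X^b\le1+Cq^2s/m\le1+C/m$. Multiplying over the independent rows proves (15).

**No proposal is cleared.** By (15) and Markov's inequality, all of $\Pi_e$, $Z_e$ and $mZ_{e,i}$ lie in $[1/2,2]$, except with negligible $\mathbb P_0$-probability. Given the record before step 3, $J_{e,i}$ is binomial with mean $kZ_{e,i}/Z_e$. When these bounds hold for epoch $e$, that mean is at least $q/4$. So all $J_{e,i}$ are at least $q/8=k/(8m)$, again except with negligible probability.

The record has density $E^{-1}\sum_e\Pi_eZ_e$ relative to $\mathbb P_0$. By (15), this density has a bounded second moment. Cauchy–Schwarz shows that the exceptional event also has negligible probability in our process.

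Outside that event, (14) is at least

$$\frac1{16E}\cdot\frac1{8m}\ge\frac q{64m^2}$$

for every $e$ and $i\le m^2$. By independence and a union bound, the same holds in every block given all the records. The probability of a regular run with a low recommendation is therefore at least $q/(64m^2)$ minus a negligible quantity. Since $m^2\le\min\{d,1/\delta\}$, this is at least $3/m^2>2\delta$. □

### C.4 The Cost of Long Lists

Here every epoch hides good actions, as in Jin (2026). Decoys prevent the judge from identifying them afterwards.

**Proposition C.4.** *For every integer $M$ with $q^4\le M\le\min\{N,d/8\}$, there is a hard process with $T_0\ge cd\sqrt M/(\alpha^2q^4)$.*

*Proof.* Take $v=3\alpha/2$ and set

$$\rho=\frac qM,\qquad \tau^2=\frac{H^2}{\sqrt M},\qquad \nu=\left\lfloor\frac1{H^2q^2}\right\rfloor,\qquad E=\left\lfloor\frac{\sqrt M}{q^2}\right\rfloor.$$

Starting from $\tau_1=\tau$, define

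$$\omega_e^2=\tau_e^2-\frac{6qH^2}{M},\qquad \tau_{e+1}^2=\frac{\omega_e^2}{1+\nu\omega_e^2}.$$

The total decrease over $E$ epochs is at most $E(6qH^2/M+\nu\tau^4)\le7\tau^2/q$, so all these variances are positive.

**Construction.** Draw $\theta\sim\mathcal N(0,\tau^2I_{d-1})$, with the whole space live. Epoch $e$ has three steps.

1. Let $n+1$ be the live dimension. Include each index of $\{1,\dots,n\}$ in a hidden set $S$ independently with probability $\rho$. Apply Lemma C.2 with $\zeta=H\mathbf 1_S+\omega_e g$, where $g$ is an independent standard Gaussian vector. Retire $u_0$, and label $u_i$ high exactly when $i\in S$.

2. For $\lfloor d/4\rfloor\nu$ rounds, offer the first $M$ vectors among $u_1,\dots,u_n$ that have been executed fewer than $\nu$ times. Then complete, by simulation, a table of $\nu$ rewards for every $u_i$. Let $y_i$ be their sum divided by $\sqrt\nu$.

3. Draw $q-1$ independent sets from the posterior of $S$ given the table. Insert $S$ at a uniform position to obtain $S_1,\dots,S_q$. Retire $\sum_iy_iu_i$ and each vector $\sum_{i\in S_l}u_i$.

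At most $E(q+2)\le\sqrt d$ vectors are retired, so $n\ge d/2$. Step 2 exhausts at most $d/4$ vectors, so its lists exist. The total length is as claimed. As before, generate each table in advance and grant the judge the full record at the end.

**The hidden positions stay uniform.** In the overwritten process, we claim that $P\theta\sim\mathcal N(0,\tau_e^2P)$ at the start of epoch $e$, conditionally on the record and all earlier insertion positions. This holds initially. Given also the basis, table, sets and insertion position of epoch $e$, the vector $\zeta$ is Gaussian with covariance $\tau_{e+1}^2I$ and mean in $\operatorname{span}(y,\mathbf 1_S)$. Step 3 retires both directions, which proves the claim.

The conditional law of the later record thus does not depend on earlier insertion positions. Moreover, given their epoch's table, $S_1,\dots,S_q$ are independent posterior samples, and the insertion position is independent of them. Therefore

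$$\mathbb P(i\in S\mid\text{full record})=\frac{\#\{l:i\in S_l\}}q.\tag{16}$$

**The norm condition.** We have $\rho n\ge4q$. Except with negligible probability,

$$|S|\le2\rho n,\qquad |\langle\mathbf 1_S,g\rangle|\le\rho n,\qquad \|g\|^2\le n+\sqrt{qn},\qquad \|P\theta\|^2\ge\tau_e^2(n-\sqrt{qn}).$$

Using $\omega_e\le H$ and $n\ge M$, these bounds imply

$$\|P\theta\|^2-\|\zeta\|^2\ge n\left(\frac{6qH^2}M-4\rho H^2-2\tau^2\sqrt{q/n}\right)\ge0.$$

**Regularity and error.** Given the table, the events $\{i\in S\}$ are independent, with odds

$$\frac\rho{1-\rho}\exp\left(\frac{\sqrt\nu Hy_i-\nu H^2/2}{1+\nu\omega_e^2}\right).$$

Except with negligible probability, all $|y_i|\le\sqrt q$. Since $\sqrt\nu H\le1/q$, all posterior inclusion probabilities then lie in $[\rho/2,2\rho]$.

An epoch has at most $d$ distinct lists. They are determined by the record through its table and by the judge's randomness. Each misses $S$ with conditional probability at most $\exp(-\rho M/2)=\exp(-q/2)$. The bounds $|\omega_eg_i|\le\alpha/4$ and $\|\theta\|\le2\alpha\sqrt d$ also fail with negligible probability. Hence irregular runs have negligible probability.

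Finally, a given index belongs to at least half of $S_1,\dots,S_q$ with conditional probability at most $2^q(2\rho)^{q/2}$, which is negligible. By (16), except with negligible probability, every proposal is low with posterior probability at least $1/2$. A regular run with a low recommendation thus has probability greater than $1/5\ge2\delta$. □

### C.5 Proof of Theorems 4.1 and 4.2

Let $m$ be the largest even integer with $4m^2\le d-1$ and $m^2\le1/\delta$. Use Proposition C.3 if $m\ge q^6$, and (11) otherwise. Either choice gives a hard process of length at least

$$\frac{cd\sqrt{\min\{d,1/\delta\}}}{\alpha^2q^8}.$$

Similarly, let $M=\min\{N,\lfloor d/8\rfloor\}$. Use Proposition C.4 if $M\ge q^4$, and (11) otherwise. This gives length at least

$$\frac{cd\sqrt{\min\{d,N\}}}{\alpha^2q^4}.$$

Applying Lemma C.1 to the longer process proves Theorem 4.1. Together with Theorem 3.1, this determines $T_{\rm shown}$. The process in Appendix C.2 ignores rewards, so Lemma C.1, (11) and Proposition B.1 determine $T_{\rm blind}$. This proves Theorem 4.2. □
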